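# Super-Quasipolynomial Bounds for Sequence Reconstruction under Proportional Sticky Errors and Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanopore reads contain miscounted blocks of identical bases (sticky indels) and miscalled bases (substitutions). Duda, Szpankowski and Grama analyzed the two error modes separately, obtained a logarithmic number of replicas for each, and suggested that these bounds are tight when both are present. We study a sticky channel followed by independent substitutions, each of which has positive probability. Besides mild moment conditions, we assume that the sticky channel makes *proportional* errors: with a fixed probability, however small, the measured length of a long block is spread evenly over a range proportional to its true length. We ask: (i) how many replicas are needed to reconstruct every sequence of length $n$; (ii) how many are needed for a random sequence; and (iii) whether the separate bounds control these numbers.

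We prove that: (i) the worst case requires $\exp(\exp(\Omega(\sqrt{\ln n})))$ replicas, which exceeds every quasipolynomial; (ii) an i.i.d. sequence requires $\exp(\exp(\Omega(\sqrt{\ln\ln n})))$ replicas, which exceeds every power of $\ln n$; and (iii) both bounds hold for sequencers in which either error mode alone is corrected by $O(\ln n)$ replicas. For our main example, with an invertible substitution matrix, $\exp(O(\sqrt{n\ln n}))$ replicas suffice.

## I. Introduction

Long-read sequencing platforms have high error rates, and they compensate by reading the same fragment many times. The growth of the required number of reads with the fragment length is therefore a basic characteristic of a sequencer.

In a nanopore, a block of identical bases produces a nearly constant current. The number of bases in the block has to be inferred from the duration of the signal. If the speed of the strand varies from one block to the next, the error in this count scales with the length of the block. Noise in the current also causes individual bases to be miscalled.

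Duda, Szpankowski and Grama [1] modeled miscounting by a sticky channel, which changes a block of length $k$ to length $l\ge1$ with probability $q_{kl}$. When the rows of $q$ are uniformly separated in divergence, they obtained a number of replicas logarithmic in the sequence length. They reached the same conclusion for substitutions alone. These results give lower bounds for a sequencer with both error modes, and their abstract suggests that the bounds are tight.

In this paper, we show that no such extension holds in their general model, even with a quasipolynomial loss. We apply a sticky channel first and substitutions second, with every substitution having positive probability. The sticky channel must make proportional errors, as defined in Section III.A. Our results are as follows.

(i) Reconstructing every sequence of length $n$ requires $\exp(\exp(\Omega(\sqrt{\ln n})))$ replicas (Theorem 1). For the independent deletion channel, quasipolynomially many replicas are known to suffice at every fixed deletion rate [3]. Our channel is thus strictly harder, although it never deletes a block.

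(ii) With $c$ replicas, an i.i.d. sequence can be reconstructed only up to length $\exp((\ln c)^{O(\ln\ln c)})$ (Theorem 2). The separate analyses give lengths exponential in $c$.

(iii) These bounds apply to a channel that measures each block correctly with probability at least $0.99$ and never errs by more than one percent of its length. Without substitutions, a majority vote over $O(\ln n)$ replicas corrects this channel (Theorem 3).

The lower bounds hold for every decoder, even one that knows the channel. They do not cover the two particular sticky channels evaluated in [1], whose errors have size $O(1)$ and $O(\sqrt k)$. They do cover either of these channels after an arbitrarily small admixture of proportional errors.

## II. Approach

Without substitutions, the blocks of a read are visible. Without indels, its positions are known. Either fact aligns the replicas and splits reconstruction into separate small problems. We construct sequences for which the two error modes together remove both kinds of alignment.

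*Hidden Bases.* Our sequences consist of long blocks of one base, separated by single copies of another. Substitutions create many false separators, and proportional errors make the positions of the true ones uncertain. As a result, the interior of a sequence reveals little except the length of its output.

*Miscounted Repeats.* Suppose that one block makes up a third of a word $a$. The output length of $a^N$ then fluctuates by about $|a|\sqrt N$. The reads of $a^N$ and $a^{N+1}$ are therefore within distance about $1/\sqrt N$, with no dependence on $|a|$ beyond the error of hiding the separators.

*Cancellation.* Given words $a,b$ whose reads are at distance $\delta$, we replace some copies of $a$ by $b$ in a long repeat, in two different ways. Since repeats cannot be counted precisely, the effects of first order in $\delta$ can be cancelled up to a factor $e^{-r}$. This leaves a distance of about $\delta^2$.

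Each such step multiplies the length by only $r^{O(1)}$. After $\log_2r$ steps, the distance is $e^{-r}$ and the length is $\exp(O(\ln^2r))$.

## III. Methods

### A. Notation and Theoretical Model

#### 1. The Joint Channel

Sequences are words over a finite alphabet $\mathcal A$. We single out two bases and call them $0$ and $1$. A *block* is a maximal run of one base.

A read is produced in two stages. First, each block $s^k$ is independently replaced by $s^l$, $l\ge1$, with probability $q_{kl}$. Then each symbol $s$ of the result is independently replaced by $s'$ with probability $W_s(s')$. We assume that
$$\theta:=\min_{s,s'}W_s(s')>0 .$$
Note that $\theta\le1/2$. *Replicas* are independent reads of the same sequence.

#### 2. Proportional Errors

We say that the sticky channel makes *proportional errors* if there are constants $\kappa\ge2$ and $k_0$ such that:

- **(A1)** $\sum_l l\,q_{kl}\le\kappa k$ for all $k$, and $\sum_l q_{1l}e^{l/\kappa}<\infty$.
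- **(A2)** For each $k\ge k_0$, there are $\lceil k/\kappa\rceil$ consecutive values of $l$ with $q_{kl}\ge1/(\kappa k)$.

We assume both conditions throughout Section III. Unless stated otherwise, $C$ denotes a positive constant that depends only on $q$ and may change from line to line.

Put $\beta=\kappa^{-2}$. By (A2), a block of length $k\ge k_0$ can be processed as follows. With probability $\beta$ it is declared *loose*, and its output length is uniform on an interval of $\lceil k/\kappa\rceil$ integers. We call this number its *width*. Otherwise, its output length is drawn from the normalized remainder of $q_{k\cdot}$.

#### 3. Products of Read Distributions

Let $P_z$ be the distribution of a read of the word $z$, and let $\mu_z$ be the distribution of its length. We write $\|\cdot\|$ for the $\ell^1$ norm, which on a difference of distributions is twice the total variation distance.

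Signed measures on words are multiplied by concatenation:
$$(PQ)(y)=\sum_{y=y'y''}P(y')Q(y''),\qquad \|PQ\|\le\|P\|\,\|Q\| .$$

Fix an integer $G\ge\max(k_0,2\kappa)$. A *$G$-word* is a nonempty concatenation of words $10^k$ with $k\ge G$. Its ones are called *separators*, and $\sigma(z)$ is their number. Concatenating $G$-words merges no blocks, so $P_{uv}=P_uP_v$ for $G$-words $u,v$.

### B. Hiding the Interior of a Sequence

**Lemma 1.** *There is a constant $C_0$, depending only on $q$, with the following property. For $t\ge1$, put*
$$\zeta=C_0\left(e^{-t/C_0}+t\,\theta^{-t/2}G^{-1/2}\right).\tag{1}$$
*Let $u,v,z,z'$ be $G$-words with $\sigma(u),\sigma(v)\ge N$, and suppose that $uzv$ and $uz'v$ each have at most $\sigma$ separators. Then*
$$\|P_{uzv}-P_{uz'v}\|\le\|\mu_z-\mu_{z'}\|+4e^{-\beta N}+\sigma\zeta .$$

*Proof.* We use the decomposition of Section III.A.2 for the blocks of zeros only. A *cluster* is the part of the input lying strictly between two consecutive loose blocks. For a $G$-word $x$, let $\hat P_x$ be the read distribution when all ones that the sticky channel outputs within clusters are changed to zeros before the substitution stage.

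*Step 1: comparing $P_x$ with $\hat P_x$.* Condition on the set of loose blocks and on the output lengths of all other blocks. Both distributions are now products of probability measures, and they differ only in the factors belonging to clusters.

Consider a cluster whose sticky output has $d$ ones, and let $V$ and $\hat V$ be its two factors. Let $U,U'$ be the factors of the adjacent loose blocks, whose widths are $w,w'\ge G/\kappa$. We claim that
$$\|U(V-\hat V)U'\|\le\frac{2d\,\theta^{-d/2}}{\sqrt{\min(w,w')}} .\tag{2}$$

The total output length of the two loose blocks takes fewer than $w+w'$ values. Fix one of them. On words $y$ of the corresponding length, the density of $U(V-\hat V)U'$ with respect to i.i.d. symbols of law $W_0$ is
$$\frac1{ww'}\sum_i f_i(y),\qquad f_i(y)=\prod_{j\in S}\frac{W_1(y_{i+j})}{W_0(y_{i+j})}-1 .$$
Here $S$ is the set of the $d$ positions of ones in the sticky output of the cluster. The index $i$ runs over the admissible output lengths of the left block, of which there are at most $\min(w,w')$.

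Under the i.i.d. law, $\mathbb Ef_i=0$ and $\mathbb Ef_i^2\le\theta^{-d}$. The variables $f_i$ and $f_{i'}$ are independent unless $i-i'\in S-S$, a set of at most $d^2$ elements. Hence
$$\Big(\mathbb E\Big|\sum_if_i\Big|\Big)^2\le\mathbb E\Big(\sum_if_i\Big)^2\le d^2\theta^{-d}\min(w,w').$$
Summing over the total length, and using $(w+w')/(ww')\le2/\min(w,w')$, gives (2).

We replace the cluster factors one at a time. Each replacement changes the product by at most the smaller of $2$ and the bound (2).

Now average over the conditioning. The number of separators in a cluster that starts at a given separator is dominated by a geometric variable with parameter $\beta$. The output lengths of the separators are i.i.d., are independent of which blocks are loose, and have an exponential moment by (A1). Consequently $\Pr(d>t)\le Ce^{-t/C}$. There are at most $\sigma(x)$ possible starting points, so for large enough $C_0$,
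$$\|P_x-\hat P_x\|\le\sigma(x)\left(2Ce^{-t/C}+2t\,\theta^{-t/2}\sqrt{\kappa/G}\right)\le\sigma(x)\zeta/2 .\tag{3}$$

*Step 2: comparing $\hat P_{uzv}$ with $\hat P_{uz'v}$.* Condition only on which blocks of $u$ and $v$ are loose. Except with probability $2e^{-\beta N}$, both words contain a loose block.

In that case, the erased separators are exactly those between the first loose block of $u$ and the last loose block of $v$. In particular, $z$ contributes the factor $\sum_l\mu_z(l)W_0^{\,l}$, and the factors of $u$ and $v$ do not depend on $z$. The same holds for $z'$. Therefore
$$\|\hat P_{uzv}-\hat P_{uz'v}\|\le\|\mu_z-\mu_{z'}\|+4e^{-\beta N}.$$
Applying (3) to both words completes the proof. ∎

### C. Miscounting Repeats

**Lemma 2.** *Let $a$ be a $G$-word with a block of zeros of length at least $|a|/3$, and let $A=P_a$. For all $N\ge1$,*
$$\|A^{3N+1}-A^{3N}\|\le\frac C{\sqrt N}+4N\sigma(a)\zeta .$$

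*Proof.* We apply Lemma 1 with $u=v=z=a^N$ and $z'=a^{N+1}$. It remains to show that $\|\mu_z-\mu_{z'}\|\le C/\sqrt N$.

Among the $N$ copies of the long block in $z$, let $h$ be the number that are loose. It is binomial with parameters $N$ and $\beta$. Given $h\ge1$, the read length of $z$ is a sum of $h$ independent uniform variables of width $w\ge\max(2,|a|/(3\kappa))$, plus an independent remainder.

The law of the sum of the uniform variables is log-concave, and so it is unimodal. By Fourier inversion, its largest atom is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{\sin(w\phi/2)}{w\sin(\phi/2)}\right|^hd\phi\le\frac C{w\sqrt h}$$
for $h\ge2$, and the final bound is immediate for $h=1$. A shift by one changes a unimodal law by twice its largest atom in $\ell^1$. A shift by $l$ therefore changes this law by at most $Cl/(w\sqrt h)$.

Passing from $z$ to $z'$ adds an independent length, whose mean is at most $\kappa|a|$ by (A1). The conditional law thus changes by at most $C/\sqrt{h+1}$, a bound that also holds for $h=0$. Finally,
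$$\mathbb E(h+1)^{-1/2}\le\left(\mathbb E(h+1)^{-1}\right)^{1/2}\le(\beta N)^{-1/2}.\qquad∎$$

### D. Squaring the Distance Between Two Sequences

Let $r\ge16$ be an integer and put $K=r^3$. There are $\xi_0,\dots,\xi_{K-1}\in\{-1,0,1\}$, not all zero, such that
$$\sum_{i<K}\xi_iT^i=(1-T)^rQ(T)\tag{4}$$
for a polynomial $Q$. This is the classical pigeonhole bound for the Prouhet–Tarry–Escott problem (see [7]). The power sums of degrees $0,\dots,r-1$ of a subset of $\{0,\dots,K-1\}$ take at most $(K^r+1)^r<2^K$ joint values. Two distinct subsets therefore share them, and we let $\xi$ be the difference of their indicators.

Division by $1-T$ replaces the coefficients by their partial sums, so it multiplies their $\ell^1$ norm by at most $K$. The coefficients of $Q$ thus have $\ell^1$ norm at most $K^{r+1}$. Since $\sum_i\xi_i=0$, each nonzero sign occurs at most $K/2$ times.

For words or measures $a,b$, let $\Pi_+(a,b)$ be the product of $K$ factors whose $i$th factor is $b$ if $\xi_i=1$ and $a$ otherwise. Define $\Pi_-(a,b)$ in the same way using $\xi_i=-1$.

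**Lemma 3.** *Let $A,B$ be probability measures on words with $\|A-B\|\le\delta\le1/K$. Suppose that $\|A^{M+1}-A^M\|\le1/(12K)$. Then*
$$\left\|A^{rM}\big(\Pi_+(A,B)-\Pi_-(A,B)\big)A^{rM}\right\|\le K^2\delta^2+\tfrac12e^{-r}\delta .$$

*Proof.* Write $B=A+D$ and expand both products. The terms with no factor $D$ cancel. Those with two or more such factors have total norm at most
$$2\left(e^{K\delta/2}-1-K\delta/2\right)\le K^2\delta^2 .$$

Let $\mathcal L$ and $\mathcal R$ denote left and right multiplication by $A$. These operators commute and are contractions in $\ell^1$. The terms with exactly one factor $D$ sum to
$$(\mathcal{LR})^{rM}\sum_i\xi_i\mathcal L^i\mathcal R^{K-1-i}D=\tilde Q(\mathcal L,\mathcal R)\left[(\mathcal R-\mathcal L)(\mathcal{LR})^M\right]^rD ,$$
where $\tilde Q$ is the homogenization of $Q$ to degree $K-1-r$. We have
$$(\mathcal R-\mathcal L)(\mathcal{LR})^M=\mathcal L^M(\mathcal R^{M+1}-\mathcal R^M)-\mathcal R^M(\mathcal L^{M+1}-\mathcal L^M),$$
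so this operator has norm at most $1/(6K)$. The first-order sum therefore has norm at most
$$K^{r+1}(6K)^{-r}\delta=r^36^{-r}\delta\le\tfrac12e^{-r}\delta .\qquad∎$$

### E. Fundamental Bounds for Accurate Reconstruction

#### 1. Arbitrary Sequences

**Theorem 1.** *Assume (A1), (A2) and $\theta>0$. There is a constant $C$, depending only on $q$, such that the following holds for every integer $J\ge1$. There are distinct binary words $x,y$ of the same length, at most $\theta^{-CJ^2}$, with*
$$\|P_x-P_y\|\le\exp(-2^J).$$
*Both begin with $1$ and end with $0$, and they have the same number of ones.*

*Consequently, for $n\ge\theta^{-C}$, a decoder that recovers every sequence of length $n$ from $c$ replicas with probability at least $2/3$ must have*
$$c\ge\tfrac23\exp(2^J),\qquad J=\left\lfloor\sqrt{\frac{\ln n}{C\ln(1/\theta)}}\right\rfloor .\tag{5}$$

*Proof.* It suffices to treat $J$ above a constant depending on $q$, since smaller values then follow by enlarging $C$.

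*Parameters.* Set
$$r=2^J,\qquad K=r^3,\qquad N=r^7,\qquad M=3N .$$
Take $t=C_1J^2$ and $G=\lceil\theta^{-C_2J^2}\rceil$. Since $\theta\le1/2$, we can choose first $C_1$ and then $C_2$, depending only on $q$, so that (1) gives $\zeta\le2^{-11J^2}$.

*The words.* For a $G$-word $z$, let $z^\sharp=z\,1\,0^{|z|}$. This is a $G$-word whose last block makes up at least a third of it. With $g=10^G$ and $g'=10^{G+1}$, define
$$a_0=(g^N\,gg'\,g^N)^\sharp,\qquad b_0=(g^N\,g'g\,g^N)^\sharp,$$
$$a_{j+1}=\left(a_j^{rM}\,\Pi_+(a_j,b_j)\,a_j^{rM}\right)^\sharp,\qquad b_{j+1}=\left(a_j^{rM}\,\Pi_-(a_j,b_j)\,a_j^{rM}\right)^\sharp .$$
By induction, $a_j$ and $b_j$ are distinct and have equal numbers of zeros and of ones. In particular, the operation $\sharp$ appends the same suffix to both words of a pair, and so it does not increase their distance.

We have $\sigma(a_0)\le r^9$ and $|a_0|\le r^9G$. Each step multiplies these quantities by at most $3(2rM+K)\le r^9$. For $j\le J$, it follows that
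$$\sigma(a_j)\le r^{9(J+1)}\le2^{10J^2},\qquad|a_j|\le2^{10J^2}G\le\theta^{-CJ^2}.$$
Hence $4N\sigma(a_j)\zeta\le4r^72^{-J^2}\le r^{-7}$.

*The distances.* Write $A_j=P_{a_j}$ and $B_j=P_{b_j}$. By Lemma 2, at every level,
$$\|A_j^{M+1}-A_j^M\|\le Cr^{-7/2}+r^{-7}\le\frac1{12K}.$$
We claim that
$$\|A_j-B_j\|\le\delta_j:=\frac{e^{-2^j}}{2K^2}\qquad(0\le j\le J).$$
Since $\mu_{gg'}=\mu_{g'g}$, Lemma 1 gives $\|A_0-B_0\|\le4e^{-\beta N}+r^{-7}\le\delta_0$. For $j<J$, we have $\frac12e^{-r}\le K^2\delta_j$. Lemma 3 then gives
$$\|A_{j+1}-B_{j+1}\|\le2K^2\delta_j^2=\delta_{j+1}.$$
The words $x=a_J$ and $y=b_J$ have the required properties.

*The number of replicas.* Extend both words to length $n$ by appending ones, which does not increase their distance. The laws of $c$ replicas are then at distance at most $c\exp(-2^J)$. A decoder that succeeds on both with probability $2/3$ forces this distance to be at least $2/3$. This proves (5). ∎

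For fixed $\theta$, the bound (5) is $\exp(\exp(\Omega(\sqrt{\ln n})))$. The substitution rate may also vanish with $n$. For example, at $\theta=\exp(-(\ln n)^{0.9})$ the bound still exceeds every quasipolynomial.

#### 2. Random Sequences and Conditional Entropy

We now take the source of [1]. The input $X^n$ is i.i.d., with base probabilities $p_s>0$, and $Y^{nc}$ denotes $c$ replicas of it.

**Theorem 2.** *Assume (A1), (A2) and $\theta>0$. There is a constant $C$, depending on $q$, $\theta$ and the source, such that the following holds. For $c\ge16$, put $\Lambda(c)=(\ln c)^{C\ln\ln c}$. If $n\ge\Lambda(c)$, then*
$$H(X^n\mid Y^{nc})\ge ne^{-\Lambda(c)},$$
*and every decoder recovers $X^n$ with probability at most $\exp(-ne^{-\Lambda(c)})$. In particular, a success probability bounded away from zero requires*
$$c\ge\exp\big(\exp\big(\Omega(\sqrt{\ln\ln n})\big)\big).$$

*Proof.* We use the embedding argument of [8, 9]. Take $x,y$ from Theorem 1 with $J=\lceil\log_2\ln c\rceil$. Their length $v$ is at most $\exp(O((\ln\ln c)^2))$. The laws of $c$ replicas of $x$ and of $y$ are at $\ell^1$ distance at most $1$. A fair choice between the two words is therefore guessed wrongly with probability at least $1/4$. Binary entropy is at least $2\ln2$ times the smaller probability, so this choice has conditional entropy at least $(\ln2)/2>1/4$.

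Divide $X^n$ into $m=\lfloor n/(v+2)\rfloor$ disjoint windows of length $v+2$ and a remainder. Call a window *special* if it equals $0x1$ or $0y1$. The windows are special independently, with probability $\pi\ge(\min_sp_s)^{v+2}$. The two alternatives are equally likely, because $x$ and $y$ have the same composition.

Reveal to the decoder which windows are special, and all of the input except the choice between $x$ and $y$ in each of them. Reveal also the portion of each read that comes from each such copy of $x$ or $y$. These copies begin and end at block boundaries. The choices are thus independent fair bits, and each is observed only through $c$ independent reads of the chosen word. It follows that
$$H(X^n\mid Y^{nc})\ge m\pi/4,\qquad\Pr(\text{success})\le(1-\pi/4)^m\le e^{-m\pi/4}.$$
For large enough $C$, we have $\Lambda(c)\ge v+2$ and $m\pi/4\ge ne^{-\Lambda(c)}$.

A success probability bounded away from zero therefore forces $\Lambda(c)\ge\ln n-O(1)$, which gives the last assertion. ∎

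## IV. Results for Specific Error Models

### A. Relative Error Model

Fix $0<\varepsilon<1/2$ and $0<\eta<1$, and put $\Delta_k=\lfloor\eta k\rfloor$. With probability $1-\varepsilon$, a block keeps its length $k$. Otherwise, its output length is uniform on $\{k-\Delta_k,\dots,k+\Delta_k\}$.

Each row of this channel is symmetric and has a strict peak at $l=k$. Distinct rows are at total variation distance at least $1-2\varepsilon$, so their divergences are bounded away from zero. The channel thus meets the separation condition under which [1] obtains its logarithmic bound. The example in the introduction is $\varepsilon=\eta=0.01$.

**Theorem 3.** *Take the relative error model and a fixed invertible substitution matrix with positive entries. Let $c(n)$ be the least number of replicas from which every sequence of length $n$ can be recovered with probability $2/3$. Under either error mode alone, $c(n)=O(\ln n)$. Under both,*
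$$\exp\big(\exp\big(\Omega(\sqrt{\ln n})\big)\big)\le c(n)\le\exp\big(O(\sqrt{n\ln n})\big).$$

*Proof.* Constants in this proof may depend on $\varepsilon$, $\eta$ and $W$.

*One error mode.* For indels alone, take a majority vote on the length of each block. For substitutions alone, choose at each position the row of $W$ nearest to the empirical distribution. In both cases, Hoeffding's inequality bounds the failure probability by $Cne^{-c/C}$.

*Lower bound.* The mean output length of a block is $k$, and $q_{11}=1$. There are $2\Delta_k+1\ge\eta k$ consecutive lengths of probability at least $\varepsilon/(3k)$. Thus (A1) and (A2) hold, and Theorem 1 applies.

*Upper bound.* We adapt the mean-based method of [11, 12]. Let $Z$ be the sticky output for the input $x$. For the indicator $f$ of a set of bases, define
$$F_x(T)=\sum_{j\ge0}\mathbb E\big[f(Z_{j+1})\big]T^j ,$$
where positions beyond the end of $Z$ contribute zero. This polynomial has at most $2n$ coefficients. Applying the function $W^{-1}f$ to the symbols of a read gives a bounded unbiased estimate of each coefficient.

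Let $x\ne y$ have length $n$. Write $x=ux'$ and $y=uy'$, where $u$ consists of their common initial complete blocks. Then
$$F_x-F_y=\Phi\cdot(F_{x'}-F_{y'}),\qquad\Phi(T)=\sum_l\mu_u(l)T^l .$$
We choose $f$ so that the lowest nonzero coefficient of $F_{x'}-F_{y'}$ has magnitude at least $\varepsilon/(2n+1)^2$. There are two cases.

- If $x'$ and $y'$ begin with different bases, let $f$ indicate the first base of $x'$. The constant coefficient is $1$.
- Otherwise, their first blocks are $s^k$ and $s^{k'}$, say with $k<k'$, and $x'$ has a second block. Let $f$ indicate the bases other than $s$, and put $l=k-\Delta_k$. Since $k-\Delta_k$ is nondecreasing in $k$, neither polynomial has a term of degree below $l$. At degree $l$, the coefficient of $F_{x'}$ is $q_{kl}\ge\varepsilon/(2\Delta_k+1)$. That of $F_{y'}$ is either zero or $\varepsilon/(2\Delta_{k'}+1)$ with $\Delta_{k'}>\Delta_k$.

Thus $F_{x'}-F_{y'}$ is a power of $T$ times a polynomial $E$ with $|E(0)|\ge\varepsilon/(2n+1)^2$ and $|E|\le2n$ on the unit circle.

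For $L\ge2$, let $\omega$ be harmonic measure on the unit circle from the point $\rho=1-1/L$. Its density with respect to the uniform measure is at most $2L$. Subharmonicity and Jensen's inequality give
$$\int\ln|\Phi|\,d\omega\ge\ln\Phi(\rho)\ge n\ln\rho\ge-\frac{2n}L .$$
Since $\ln(|E|/2n)$ is subharmonic and nonpositive, we also have
$$\int\ln\frac{|E|}{2n}\,d\omega\ge2L\ln\frac{|E(0)|}{2n}\ge-CL\ln n .$$
Taking $L=\sqrt{n/\ln n}$ for large $n$, we find a point of the circle at which $|F_x-F_y|\ge\exp(-C\sqrt{n\ln n})$. Some coefficient then differs by an amount of the same form.

By Hoeffding's inequality, $\exp(O(\sqrt{n\ln n}))$ replicas estimate all coefficients, for all indicators $f$, to within a third of this amount with probability at least $2/3$. These estimates identify the input. ∎

### B. Other Proportional Error Models

Conditions (A1) and (A2) also hold for the following channels, so Theorems 1 and 2 apply to each of them.

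- *Exponential dwell time.* The output length is geometric on $\{1,2,\dots\}$ with mean $k$.
- *Scaled exponential errors.* Here $q_{kl}\propto\lambda^{|k-l|/k}$, for a fixed $0<\lambda<1$. This is the exponential model of [1], applied to the relative error.
- *Mixtures.* Each block passes through one of these channels, or the relative error model, with a fixed positive probability. Otherwise it passes through any sticky channel satisfying (A1), such as the exponential or independent indel model of [1].

In the first two cases, $q_{kl}=\Omega(1/k)$ for $k\le l\le2k$ and large $k$, and the tails decay exponentially on the scale $k$. Mixing preserves both conditions after an increase in $\kappa$.

## V. Related Research

The block model is that of Duda, Szpankowski and Grama [1]. The journal version, with Magner [2], shows that polylogarithmically many replicas suffice for typical indel distributions. Pham et al. [14] study reconstruction from a bounded number of adversarial sticky errors. Rameshwar and Weinberger [15] study achievable rates when duplications are combined with noise. For the channel of Theorem 3, we know of no earlier lower bound beyond the logarithmic one inherited from the separate modes.

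Reconstruction from independent deletion errors is known as trace reconstruction. Holden and Lyons [9] and Chase [10] proved polynomial lower bounds by hiding the location of a defect. A recent preprint of OpenAI [4] proves the lower bound $n^{\Omega(\log\log n)}$. Burudgunte, Valiant and Wang [3] proved a quasipolynomial upper bound, and [5] gives $\exp((\log n)^{3+o(1)})$. Theorem 1 exceeds these upper bounds, so it cannot follow from a polynomial reduction from deletions at a fixed rate. Rivkin, Valiant and Valiant [13] obtain a stretched exponential lower bound in a different problem, where the unknown is a vector of real probabilities.

The closest work in method is [4]. It builds words recursively, uses the similarity between reads of consecutive powers of a word, and cancels low-order terms with Prouhet signs. Lemma 3 is an $\ell^1$ form of that mechanism. In [4], doubling the order of cancellation roughly squares the length of the word. The new ingredient here is Lemmas 1 and 2, which make the number of padding copies independent of that length.

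The resulting growth rate parallels the bound of Dudík and Schulman [6]. They construct distinct words of length $n$ with the same multiset of subsequences of length $\exp(\Omega(\sqrt{\log n}))$.

## VI. Discussion and Conclusion

We have shown that, for a sticky channel with proportional errors followed by substitutions of positive probability: (i) quasipolynomially many replicas do not suffice in the worst case; (ii) polylogarithmically many do not suffice for random sequences; and (iii) both statements can hold when each error mode alone costs only $O(\ln n)$ replicas. A logarithmic bound for the joint model would therefore need assumptions beyond the separation of the rows of the two channels.

The bounds are asymptotic. The sequences that realize them contain very long blocks, and we draw no conclusion about coverage at present read lengths. The proof also relies on the order of the two stages, since substitutions applied first would break up the long blocks. Closing the gap between the two bounds of Theorem 3 remains open.
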